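# A 2-Approximation for Integer Programs with Two Variables per Constraint in $O(mU)$ Time and Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bounded integer programs with $n$ variables, $m$ constraints on two variables each, ranges of length at most $U$, and non-negative weights. Bar-Yehuda and Rawitz showed how to find a feasible solution in $O(mU)$ time and a 2-approximation in $O(nmU)$ time, both in $O(m)$ space. Flow methods can approximate faster, but they store a network of size $\Theta(mU)$. We give a deterministic 2-approximation algorithm that takes $O(mU)$ time and $O(m)$ space, the same bounds as for feasibility. In particular, minimum weight 2SAT has a linear time 2-approximation. The result extends to axis-convex constraints and non-negative unimodal weight functions, given by constant time oracles.

Assuming the Strong Exponential Time Hypothesis, the running time cannot be lowered to $O((mU)^{1-\varepsilon})$ for any $\varepsilon>0$. For axis-convex constraints given by oracles, it is unconditionally optimal among deterministic algorithms, up to a constant factor.

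**Key words:** Integer Programming, Approximation Algorithm, Local Ratio Technique, 2SAT, Depth First Search, Fine-Grained Complexity.

## 1 Introduction

This paper continues the work of Bar-Yehuda and Rawitz [4] on the following problem:

$$\begin{array}{lll} \text{(2VIP)} & \min\ W(x)=\sum_{i=1}^{n} w_i x_i & \\ & \text{s.t.}\quad a_k x_{i_k} + b_k x_{j_k} \geq c_k & k=1,\ldots,m \\ & \qquad\ \ell_i \leq x_i \leq u_i,\quad x_i\in\mathbb Z & i=1,\ldots,n. \end{array}$$

Here $w\ge 0$, the coefficients are integers, and $\ell\le u$ are non-negative integer vectors. We write $U=\max_i(u_i-\ell_i)$ and assume $U\geq1$.

The Boolean case is minimum weight 2SAT, which contains the vertex cover problem. A constant ratio below 2 is therefore NP-hard under the Unique Games Conjecture [15], and a recent preprint [17] obtains this hardness without the conjecture. Feasibility alone is NP-complete, even for *monotone* systems, in which the two coefficients of each inequality have opposite signs [16]. The natural goal is thus ratio 2 in pseudo-polynomial time, with as little time and space as possible.

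Gusfield and Pitt [11] obtained ratio 2 for minimum weight 2SAT in $O(nm)$ time. Building on [13], Hochbaum, Megiddo, Naor and Tamir [12] obtained it for 2VIP by a minimum cut computation in a network with $O(mU)$ arcs. For polynomially bounded integer weights, the cut can now be found in $(mU)^{1+o(1)}$ time [5, 6]. Feder [9] gave a 2-approximation for weighted 2SAT based on a blocking flow. On the 2SAT encoding of a 2VIP system it takes $O(mU\log(2+\frac{n^2}{mU}))$ time.¹ These flow methods store the network, whose size can be exponential in the length of the input. Bar-Yehuda and Rawitz [4] brought the space down to $O(m)$, with running time $O(nmU)$. This is $n$ times the running time of their feasibility algorithm.

We remove the factor $n$ and keep the space linear: **a 2-approximation for 2VIP can be found deterministically in $O(mU)$ time and $O(m)$ space.** Compared with the blocking flow method, this saves a factor $U$ in space. It also saves the logarithmic factor in time, which is unbounded when $mU=o(n^2)$, as it is for sparse 2SAT.

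Several ingredients are known. We use the implication graph [1] of the 2SAT encoding described in [12], but never build it. We apply local ratio steps [2, 3] to the two ends of an implication path, as in [11], and we record how far each variable has been paid for, as in [4]. The new ingredient is the way the paths are found. A single search path grows and shrinks at *both* ends, and it is extended so that it always has a description of size $O(n)$.

Section 2 develops this search, and Section 3 derives the approximation algorithm. Section 4 treats nonlinear constraints and weights. Section 5 proves the lower bounds. Table 1 compares the upper bounds.

**Table 1:** Known and new bounds (time, space).

| Problem | Earlier work | This paper |
|---|---|---|
| 2VIP feasibility | $O(mU),\ O(m)$ [4] | |
| 2SAT, ratio 2 | $O(nm),\ O(m)$ [4] | $O(m),\ O(m)$ |
| | $O(m\log(2+n^2/m)),\ O(m)$ [9] | |
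| 2VIP, ratio 2 | $O(nmU),\ O(m)$ [4] | $O(mU),\ O(m)$ |
| | $(mU)^{1+o(1)}$ for both, with polynomial weights [5, 12] | |
| | $O(mU\log(2+\frac{n^2}{mU})),\ O(mU)$ [9, 12] | |

As in [4], an arithmetic operation takes unit time, and a word holds an index, an input number or an objective value. Constraints on one variable can be absorbed into the bounds, and variables that occur in no constraint can be optimized separately. We therefore assume that $i_k\ne j_k$ and that every $x_i$ occurs in $m_i\ge1$ constraints. Thus $n\le\sum_i m_i=2m$.

¹ The bound of [9] is quoted from memory and serves only for comparison. No proof below depends on it.

## 2 Conflict Search Algorithm

The approximation algorithm will start with a box consisting of the cheapest point, and enlarge it until it contains a feasible solution. In this section we describe the obstacles to feasibility within a box, and show how to find them one after another while the box grows.

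Throughout, $[\alpha,\beta]$ is an interval of integers and $D=\prod_i[\ell_i,u_i]$. It is convenient to treat upper and lower bounds alike.

**Definition 1:** A *side* is an element of $\{\pm1,\dots,\pm n\}$. For a point $x\in D$ we put $x_{-i}=-x_i$. For the bounds we put $\ell_{-i}=-u_i$ and $u_{-i}=-\ell_i$. For a side $s$ and $\alpha\in[\ell_s,u_s+1]$, the *literal* $\langle s,\alpha\rangle$ is the statement $x_s\ge\alpha$. Its negation is the literal $\neg\langle s,\alpha\rangle=\langle -s,1-\alpha\rangle$. Among the literals of one side, those with larger $\alpha$ are *stronger*.

**Definition 2:** A constraint $k$ on $x_i,x_j$ has eight *links*, one from $s$ to $t$ for each ordered pair of sides with $\{|s|,|t|\}=\{i,j\}$. Such a link *generates* the arc $\langle s,\alpha\rangle\to\langle t,\beta\rangle$ if every point of $D$ that satisfies constraint $k$ and $\langle s,\alpha\rangle$ also satisfies $\langle t,\beta\rangle$. In addition, each side $s$ has a *trivial link* to itself, which generates $\langle s,\alpha\rangle\to\langle s,\beta\rangle$ for all $\alpha\ge\beta$. The digraph $G$ consists of all literals and all generated arcs.

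Exactly $d_s=2m_{|s|}+1$ links enter side $s$, and the same number leave it. We number each of these two families from $1$ to $d_s$. We say that $p$ *reaches* $q$ if $G$ has a walk, possibly of length zero, from $p$ to $q$.

**Observation 1:**

(a) If $p\to q$, then every feasible solution that satisfies $p$ satisfies $q$.

(b) If $p\to q$, then $\neg q\to\neg p$.

(c) If a link generates $p\to q$, it also generates every arc obtained by strengthening $p$ or weakening $q$.

(d) Whether a given link generates a given arc can be tested in $O(1)$ time.

Parts (a)–(c) follow from the definition. Part (d) asks whether an inequality has a solution in a rectangle, and for a non-empty rectangle it suffices to try the four corners.

**Observation 2:** If $x\in D$ violates constraint $k$, then $x$ satisfies two literals $p,q$, one on each variable of the constraint, such that no point of $D$ satisfies $p$, $q$ and constraint $k$. In particular, $p\to\neg q$ and $q\to\neg p$.

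Indeed, choose $s\in\{\pm i_k\}$ and $t\in\{\pm j_k\}$ so that the left hand side of the inequality is non-increasing in $x_s$ and in $x_t$. Then take $p=\langle s,x_s\rangle$ and $q=\langle t,x_t\rangle$.

**Definition 3:** A *box* is an integer vector $h$, indexed by the sides, with $\ell_s\le h_s\le -h_{-s}$ for all $s$. It *contains* the points $x\in D$ with $x_s\ge h_s$ for all $s$. A *source* of $h$ is a literal $\langle s,\alpha\rangle$ with $\alpha\le h_s$, and a *sink* is the negation of a source. A *conflict* is a walk in $G$ from a source to a sink.

The box *grows* when entries of $h$ decrease. Growth creates no new sources, sinks or conflicts.

The next lemma is a form of the consistency property behind [8]. Its proof uses the projection argument of [4, Lemma 2].

**Lemma 1:** If the system is feasible and $h$ has no conflict, then $h$ contains a feasible solution.

**Proof:** Let $T$ be the set of literals reached from sources. It cannot contain both $p$ and $\neg p$. For if a source $p'$ reaches $\neg p$, then $p$ reaches the sink $\neg p'$ by Observation 1(b), and $p\in T$ would give a conflict.

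Because of the trivial links, there are integers $\tau_s\ge h_s$ such that a literal $\langle s,\alpha\rangle$ is in $T$ exactly when $\alpha\le\tau_s$, with $\langle s,\tau_s\rangle\in T$. Since $\langle -s,1-\tau_s\rangle\notin T$, we have $\tau_s\le-\tau_{-s}$.

Take a feasible solution $y$, and let $x_i$ be the element of $[\tau_i,-\tau_{-i}]$ nearest to $y_i$. For every side $s$, the value $x_s$ is then the element of $[\tau_s,-\tau_{-s}]$ nearest to $y_s$. Hence $x$ lies in the box and satisfies every literal of $T$. Moreover, $x_s>y_s$ implies $x_s=\tau_s$. So every literal satisfied by $x$ but not by $y$ belongs to $T$.

Suppose that $x$ violates a constraint, and take $p,q$ from Observation 2. The feasible solution $y$ violates one of them, say $p$. Then $p\in T$, and therefore $\neg q\in T$. Thus $x$ satisfies both $q$ and $\neg q$, a contradiction. □

We first explain the search for an acyclic graph. Keep one directed path. If its first vertex is not a source, extend the path backwards, or discard that vertex for good when it has no remaining predecessor. Treat the last vertex symmetrically. When the path joins a source to a sink, report it. After the box has grown, *continue from the same path*. Discarding dead ends is familiar from blocking flows [7]. The benefit of working at both ends is that a vertex leaves the path only when it is discarded, so no part of the path is ever rebuilt.

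Stored directly, the path and the discarded set could take $\Theta(nU)$ space. However, Observation 1(c) lets us always step backwards to the strongest available literal of a side, and forwards to the weakest. Each side is then consumed from its two ends only. Cycles are handled by contracting a part of the path, as in path-based algorithms for strong components (see Gabow [10]). The following data structure combines these ideas.

**Zones.** Every literal is *live* or *discarded*. The live literals of a side form an interval, which is divided into three consecutive, possibly empty, *zones*. From weak to strong these are the *bottom*, *middle* and *top* zones. Initially all literals are live and lie in middle zones. A *piece* is a non-empty bottom or top zone.

**Blocks.** The pieces are partitioned into a sequence of non-empty *blocks* $B_1,\dots,B_r$, initially with $r=0$. We also regard a block as the set of literals in its pieces. A live literal is thus either in a middle zone or in exactly one block. To *discard* a block is to discard its literals and remove it from the sequence. The zones that were its pieces become empty.

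**Counters.** A piece $P$ of side $s$ has two counters $\mathrm{in}(P),\mathrm{out}(P)\in[0,d_s]$, which count the links still to be examined. To *reset* $P$ is to set both counters to $d_s$.

The routines in Figure 1 each examine one link. Routine *NextConflict*, in Figure 2, keeps the data structure from one call to the next.

```
Routine Backward(P)                        /* P is a piece of B_1 */
  p ← the weakest literal of P
  e ← link number in(P) entering the side of P; let e come from side t
  v ← the strongest live literal of side t outside B_1
  If v does not exist, or e does not generate v → p, then
      in(P) ← in(P) − 1
  Else if v lies in a block B_j then
      merge B_1, ..., B_j into one block
  Else
      move v from the middle zone of t to the top zone of t
      If that top zone was empty, make it a new block before B_1
      reset that top zone

Routine Forward(Q)                         /* Q is a piece of B_r */
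  q ← the strongest literal of Q
  e ← link number out(Q) leaving the side of Q; let e go to side t
  v ← the weakest live literal of side t outside B_r
  If v does not exist, or e does not generate q → v, then
      out(Q) ← out(Q) − 1
  Else if v lies in a block B_j then
      merge B_j, ..., B_r into one block
  Else
      move v from the middle zone of t to the bottom zone of t
      If that bottom zone was empty, make it a new block after B_r
      reset that bottom zone
```

**Figure 1:** Routines *Backward* and *Forward*.

```
Routine NextConflict(h)
  Repeat
      If r = 0 then
          If no literal is live then return "none"
          choose a side whose middle zone is not empty
          move its strongest live literal to its top zone
          make this piece the only block, and reset it
      Else if in(P) = 0 for all pieces P of B_1 then discard B_1
      Else if out(Q) = 0 for all pieces Q of B_r then discard B_r
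      Else
          choose a piece P of B_1 with in(P) > 0
          choose a piece Q of B_r with out(Q) > 0
          p ← the weakest literal of P
          q ← the strongest literal of Q
          If p is not a source of h then Backward(P)
          Else if q is not a sink of h then Forward(Q)
          Else return (p, q)
```

**Figure 2:** Routine *NextConflict*.

**Observation 3:** In the last case of *Backward*, $v$ is the strongest literal of its middle zone, and the top zone of its side is either empty or a piece of $B_1$. The symmetric statement holds for *Forward*.

Both claims follow from the choice of $v$: all middle literals are live and outside $B_1$, and all live literals stronger than $v$ are in $B_1$. Consequently the zones remain consecutive intervals, and $v$ either forms a new first block or joins $B_1$.

**Lemma 2:** Suppose that between calls to *NextConflict* the box only grows. Then the following hold at the start of every iteration of the loop.

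1. Every literal on a conflict is live.
2. If $p\in B_i$, $q\in B_j$ and $i\le j$, then $p$ reaches $q$.
3. Let $P$ be a piece of a block $B$. No entering link with number greater than $\mathrm{in}(P)$ generates an arc from a live literal outside $B$ to $P$. If $\mathrm{in}(P)=0$, then $P$ contains no source.
4. Let $P$ be a piece of a block $B$. No leaving link with number greater than $\mathrm{out}(P)$ generates an arc from $P$ to a live literal outside $B$. If $\mathrm{out}(P)=0$, then $P$ contains no sink.

**Proof:** The statements hold initially, and growth of the box preserves them. We check that an iteration preserves each one.

*Statement 1.* Only discarding a block matters. Suppose $B_1$ is discarded because all its in-counters are zero, and suppose a conflict meets $B_1$. By statement 3 the block contains no source, so the conflict enters $B_1$ by an arc from outside. The tail of this arc is live by statement 1, which contradicts statement 3. Symmetrically, if all out-counters of $B_r$ are zero, a conflict that meets $B_r$ could neither end in it nor leave it.

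*Statement 2.* Reachability refers to the whole of $G$, so discarding does no harm. Neither does creating a single one-literal block when $r=0$. By symmetry it remains to consider *Backward*. It changes the blocks only after finding an arc $v\to p$ with $p\in B_1$, and $p$ reaches every literal of every block.

Case 1: $v\in B_j$. Every literal of $B_1\cup\dots\cup B_j$ reaches $v$, hence $p$, and hence every literal of every block. So merging is valid.

Case 2: $v$ forms a new first block. It reaches the literals of all other blocks through $p$.

Case 3: $v$ joins a non-empty top zone. This zone lies in $B_1$ by Observation 3, and its literals have arcs to $v$ by the trivial link. So every literal of $B_1$ reaches $v$. As before, $v$ reaches all blocks through $p$.

*Statement 3.* A piece is reset whenever it is created or gains a literal, and the statement is then vacuous for it, since $d_s\geq 1$. While the piece exists, the set of live literals outside its block can only shrink. So we only need to check a decrement of $\mathrm{in}(P)$ in *Backward*.

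Suppose that $e$ generates an arc $v'\to p'$, where $v'$ is live and outside $B_1$, and $p'\in P$. Then $v$ exists and is at least as strong as $v'$, while $p$ is at least as weak as $p'$. By Observation 1(c), $e$ generates $v\to p$, and no decrement takes place. Also, *Backward* is called only if the weakest literal of $P$ is not a source, and then no literal of $P$ is a source.

*Statement 4* is symmetric to statement 3. □

**Theorem 1:** Suppose that between calls the box only grows. If *NextConflict*$(h)$ returns $(p,q)$, then $p$ is a source, $q$ is a sink, and $p$ reaches $q$. If it returns "none", then $h$ has no conflict.

**Proof:** A returned pair has $p\in B_1$ and $q\in B_r$, so statement 2 of Lemma 2 applies. The answer "none" is given only when no literal is live, so statement 1 applies. □

**Theorem 2:** Any sequence of $K$ calls to *NextConflict* can be executed in total time $O(mU+K)$, using $O(n)$ words in addition to the input and its incidence lists.

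**Proof:** We first give the implementation. The links are read from the incidence lists. Four integers per side describe the zones. There are at most $4n$ pieces, and hence at most $4n$ blocks.

Keep the pieces in a doubly linked list in which $B_1,\dots,B_r$ are consecutive segments. A new piece is always added at an end of this list. Give it a label one smaller than that of the first piece, or one larger than that of the last piece, according to the end used. If the list is empty, use the label $0$. Labels then increase along the list.

Keep the blocks in a second doubly linked list. Each block stores its smallest and largest label. It also stores a doubly linked list of its pieces with positive in-counter, and another of those with positive out-counter. All this takes $O(n)$ words, and supports the operations as follows.

- One comparison of labels decides whether a piece belongs to $B_1$, or to $B_r$. So $v$ is found in $O(1)$ time by inspecting three zones.
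- Two adjacent blocks are united in $O(1)$ time by concatenating their lists. To merge $B_1,\dots,B_j$, unite the first two blocks repeatedly until the piece of $v$ lies in the first block. The other end is symmetric.
- A counter changes only for a piece known to be in the first block, or known to be in the last. So the lists of that block are updated in $O(1)$ time. These lists give the tests on counters and the choices of $P,Q$ in $O(1)$ time.
- Discarding a block takes $O(1)$ time per piece.
- Middle zones never grow. So one pointer that advances through the sides serves all iterations with $r=0$, at a total extra cost of $O(n)$.

We now count operations. Call the transfer of a literal out of a middle zone a *move*. Each literal is moved at most once, so there are at most $2n(U+2)$ moves. A move creates at most one piece and one block. Every union or discard reduces the number of blocks, and a piece is discarded at most once. Hence all moves, unions and discards take $O(nU)$ time.

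Counters increase only at moves, and a move on side $s$ raises their sum by at most $2d_s$. The number of decrements is therefore at most

$$\sum_s 2d_s(U+2)=4(4m+n)(U+2)=O(mU).$$

Every iteration that does not return performs a move, a union, a discard or a decrement. Exactly $K$ iterations return. □

## 3 From Conflicts to Approximation

In the vertex cover algorithm of Bar-Yehuda and Even [2], an uncovered edge causes equal payments to its two endpoints, until one of them is fully paid for. Every cover must bear at least half of these payments. A conflict plays the role of an uncovered edge: it names two sides of the box, and every feasible solution lies beyond at least one of them. We pay equally toward both until one can be moved outwards by a unit.

When no conflict remains, we make one call to the following known algorithm.

**Theorem 3** (Bar-Yehuda and Rawitz [4, Theorems 1 and 2])**:** There is a deterministic algorithm, *Feasibility*, that finds a feasible solution of a 2VIP system, or reports that none exists, in $O(mU)$ time and $O(m)$ space.

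Let $z\in D$ be the point with $z_i=\ell_i$ for $i=1,\dots,n$. As for every point, $z_{-i}=-z_i$. For a side $s$ and $\alpha\in[\ell_s,u_s]$ define

$$\varphi_s(\alpha)=w_{|s|}\max\{0,\,z_s-\alpha\}.$$

We use only the following properties of the objective.

**Observation 4:** Each $\varphi_s$ is non-negative and non-increasing, and $\varphi_s(z_s)=0$. Moreover, $W(z)\ge0$, and $W(x)=W(z)+\sum_s\varphi_s(x_s)$ for all $x\in D$.

The algorithm appears in Figure 3. The number $\pi_s$ is the amount paid so far toward side $s$. The set $F$ has at most two elements, and at most one if $s=t$.

```
Algorithm GrowBox
  For every side s:  h_s ← z_s,  π_s ← 0
  While NextConflict(h) returns a pair (p, q) do
      s ← the side of p;  t ← the side of ¬q
      F ← { σ ∈ {s, t} : h_σ > ℓ_σ }
      If F is empty then return "infeasible"
      ε ← min { φ_σ(h_σ − 1) − π_σ : σ ∈ F }
      σ* ← a side in F that attains this minimum
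      For every σ ∈ F:  π_σ ← π_σ + ε
      h_σ* ← h_σ* − 1
  Run Feasibility with the bounds h_i ≤ x_i ≤ −h_(−i), i = 1, ..., n
  Return its answer
```

**Figure 3:** Algorithm *GrowBox*.

We always have $\ell_s\le h_s\le z_s\le -h_{-s}$. So $h$ is a box that only grows, and Theorem 1 applies.

**Lemma 3:** Every value of $\varepsilon$ is non-negative. Whenever the loop condition is tested, each side $\sigma$ satisfies $\varphi_\sigma(h_\sigma)\le\pi_\sigma$. If $h_\sigma>\ell_\sigma$, it also satisfies $\pi_\sigma\le\varphi_\sigma(h_\sigma-1)$.

**Proof:** Both inequalities hold initially by Observation 4. In an iteration, the second one gives $\varepsilon\ge0$. By the choice of $\varepsilon$, both survive the payment. After $h_{\sigma^*}$ is decreased we have $\pi_{\sigma^*}=\varphi_{\sigma^*}(h_{\sigma^*})$. Since $\varphi_{\sigma^*}$ is non-increasing, both inequalities hold again. □

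**Lemma 4:** Let $y$ be a feasible solution. Whenever a set $F$ is computed, it contains a side $\sigma$ with $y_\sigma\le h_\sigma-1$.

**Proof:** By Theorem 1 and Observation 1(a), $y$ violates one of the two sources $p$ and $\neg q$. Write this source as $\langle\sigma,\alpha\rangle$. Then $\ell_\sigma\le y_\sigma<\alpha\le h_\sigma$, which also shows that $\sigma\in F$. □

**Theorem 4:** If the system is infeasible, *GrowBox* reports this. Otherwise it returns a feasible solution $x$ with

$$W(x)\le 2W^*-W(z)\le 2W^*,$$

where $W^*$ is the optimum.

**Proof:** Every completed iteration decreases an entry of $h$, so the algorithm terminates. Any point it returns is feasible by Theorem 3, which proves the first claim.

Now let $y$ be an optimal solution. By Lemma 4, $F$ is never empty, so the loop ends with the answer "none". By Theorem 1 and Lemma 1, the final box contains a feasible solution, and *Feasibility* returns such a solution $x$.

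Let $E$ be the sum of the values $\varepsilon$ over all iterations. Since $|F|\le2$, Observation 4 and Lemma 3 give, for the final $h$ and $\pi$,

$$W(x)-W(z)=\sum_s\varphi_s(x_s)\le\sum_s\varphi_s(h_s)\le\sum_s\pi_s\le 2E. \tag{1}$$

Assign each iteration to one side $\sigma\in F$ given by Lemma 4 for $y$. Let $E_\sigma$ be the sum of the values $\varepsilon$ in the iterations assigned to $\sigma$. We claim that $E_\sigma\le\varphi_\sigma(y_\sigma)$.

This is clear if no iteration is assigned to $\sigma$. Otherwise consider the last such iteration, just after the payment and before $h$ changes. All payments are non-negative, and each one assigned to $\sigma$ has been added to $\pi_\sigma$. At that moment, therefore,

$$E_\sigma\le\pi_\sigma\le\varphi_\sigma(h_\sigma-1)\le\varphi_\sigma(y_\sigma).$$

Summing over the sides gives $E\le W(y)-W(z)$. Together with (1), this proves the theorem. □

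**Theorem 5:** *GrowBox* runs in $O(mU)$ time and $O(m)$ space.

**Proof:** The loop is completed at most $\sum_s(z_s-\ell_s)=\sum_{i=1}^n(u_i-\ell_i)\le nU$ times, and its body takes $O(1)$ time. By Theorem 2, all calls to *NextConflict* together take $O(mU+nU)=O(mU)$ time and $O(m)$ space. The arrays $h$ and $\pi$ take $O(n)$ words, and the values $\varphi_s(\alpha)$ are computed when needed. The final call is covered by Theorem 3, since its ranges have length at most $U$. □

A clause on two Boolean variables is a linear inequality, so we obtain:

**Corollary 6:** Minimum weight 2SAT with $n$ variables, $m$ clauses and non-negative weights has a deterministic 2-approximation algorithm that takes $O(n+m)$ time and space.

## 4 Generalizations

Linearity of the constraints was used only in Observations 1(d) and 2 and in Theorem 3. Linearity of the objective was used only in Observation 4. We now verify these statements in wider settings.

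### 4.1 Axis-Convex Constraints

**Definition 4** ([4])**:** A set $R\subseteq\mathbb Z^2$ is *axis-convex* if any two of its points are joined by a shortest path of the square grid that lies in $R$.

As in [4], such a constraint is given by an $O(1)$ time oracle. Given a range for either variable, the oracle returns the smallest and largest compatible values of the other variable, or reports that there are none. Theorem 3 holds for these systems as well [4, Corollary 7].

**Lemma 5:** Observations 1(d) and 2 hold for axis-convex constraints.

**Proof:** A shortest grid path stays within the bounding rectangle of its endpoints. So the part of $R$ in which one variable is restricted to a range is again axis-convex, and its projection on the other variable is an interval. This is the interval returned by the oracle. One call therefore decides whether $R$ meets a rectangle, which gives Observation 1(d).

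For Observation 2, consider the four closed quadrants with apex $(x_{i_k},x_{j_k})\notin R$. Suppose that each contains a point of $R$. Join the points of the two upper quadrants by a shortest path in $R$. This path meets the vertical line through the apex, at or above the apex. The two lower quadrants similarly give a point of $R$ on that line, at or below the apex. The only shortest path between these two points is vertical and passes through the apex, a contradiction.

Hence some quadrant misses $R$. The two literals that define it are the required $p$ and $q$. □

**Corollary 7:** Theorems 4 and 5 hold for systems of axis-convex constraints given by constant time oracles.

### 4.2 Unimodal Weight Functions

The weight functions allowed in [4] are non-decreasing. Since our box can grow in both directions, we can also allow a preferred value inside the range.

**Definition 5:** A function $\omega_i:[\ell_i,u_i]\to\mathbb R_{\ge0}$ is *unimodal* if, for some $z_i$, it is non-increasing on $[\ell_i,z_i]$ and non-decreasing on $[z_i,u_i]$.

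Let $W(x)=\sum_i\omega_i(x_i)$, where each $\omega_i$ is unimodal and can be evaluated in $O(1)$ time. Any minimizer of $\omega_i$ can serve as $z_i$, so $z$ can be found in $O(nU)$ time. Observation 4 then holds with

$$\varphi_i(\alpha)=\omega_i(\min\{\alpha,z_i\})-\omega_i(z_i),\qquad \varphi_{-i}(\alpha)=\omega_i(\max\{-\alpha,z_i\})-\omega_i(z_i).$$

**Corollary 8:** For linear or axis-convex constraints and non-negative unimodal weight functions, given by constant time oracles, one can find a 2-approximation or detect infeasibility in $O(mU)$ time and $O(m)$ space.

An example is the problem of finding a feasible solution nearest to a given point in weighted $L_1$ distance.

## 5 Lower Bounds

An approximation algorithm, whatever its ratio, finds a feasible solution when one exists. It is therefore enough to prove lower bounds for feasibility.

For linear constraints we assume the Strong Exponential Time Hypothesis (SETH) [14]. It states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in $O(2^{(1-\delta)N})$ time. The systems constructed below have numbers of absolute value at most $U$, and we take words to have $O(\log(mU))$ bits.

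The reduction starts from the Chinese remainder encoding of truth assignments, which goes back to Stockmeyer and Meyer [18]. We encode many Boolean variables with each prime to keep $U$ small. We then chain many systems together to make the bound tight in $m$ as well.

**Theorem 9:** Assume SETH, and fix $\varepsilon>0$ and a rational $\gamma>0$. No algorithm decides the feasibility of monotone 2VIP systems with $m=\lceil U^\gamma\rceil$ in $O((mU)^{1-\varepsilon})$ time.

**Proof:** Fix $k\ge2$, and let $\psi$ be a $k$-CNF formula on $N$ variables, with $N$ large. Select $N'=\lceil N/(1+\gamma)\rceil$ of the variables. Substituting the $L=2^{N-N'}$ assignments of the others gives formulas $\psi_1,\dots,\psi_L$. The formula $\psi$ is satisfiable if and only if some $\psi_i$ is.

*Encoding.* Split the selected variables into $g=\lceil N'/b\rceil$ groups of size at most $b=\lceil\sqrt N\rceil$. Choose distinct primes $p_1,\dots,p_g$ between $2^b$ and $2^{b+1}$. They exist by the prime number theorem, and can be found in $2^{O(b)}$ time. Their product is $M=2^{N'+O(\sqrt N)}$. Represent the assignments of group $j$ by distinct non-zero residues modulo $p_j$, which we call *codes*.

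For each $\psi_i$ we forbid some residue classes. For every non-empty set $J$ of at most $k$ groups, let $Q=\prod_{j\in J}p_j$. Forbid each non-zero residue $\rho$ modulo $Q$, unless both of the following hold:

- $\rho\bmod p_j$ is a code for every $j\in J$;
- the encoded assignments satisfy every clause of $\psi_i$ whose variables all lie in the groups of $J$.

This forbids at most $(g+1)^k2^{k(b+1)}=2^{o(N)}$ classes. Call an integer *allowed for $\psi_i$* if it lies in none of them.

The integers $0$ and $M$ are always allowed. We claim that some $X\in[1,M-1]$ is allowed if and only if $\psi_i$ is satisfiable. A satisfying assignment gives such an $X$ by the Chinese remainder theorem. Conversely, an allowed $X\in[1,M-1]$ is non-zero modulo some $p_{j_0}$. The sets $J=\{j_0,j\}$ show that $X\bmod p_j$ is a code, and hence non-zero, for every $j$. Each clause involves at most $k$ groups, so the encoded assignment satisfies all clauses.

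*The system.* Introduce variables $X_1,\dots,X_L\in[0,M]$. For each class $\rho\bmod Q$ forbidden for $\psi_i$, where $1\le\rho<Q$, introduce a new variable $Y\in[0,M]$ and the two monotone inequalities

$$\rho-Q+1\le X_i-QY\le\rho-1 .$$

The interval $[\rho-Q+1,\rho-1]$ represents every class modulo $Q$ except that of $\rho$. So an integer $Y$ satisfying these inequalities exists exactly when $X_i\not\equiv\rho\pmod Q$. It then lies in $[0,M]$, because $-Q<QY<M+Q$.

Finally, add the bounds $X_1\ge1$ and $X_L\le M-1$, and the monotone inequalities

$$X_{i+1}-X_i\ge1-M\qquad(1\le i<L).$$

Each of these inequalities excludes only the pair $(X_i,X_{i+1})=(M,0)$.

If $\psi_i$ is satisfiable, give $X_i$ an allowed value in $[1,M-1]$, give the earlier $X$ variables the value $M$, and give the later ones the value $0$. This extends to a feasible solution. If no $\psi_i$ is satisfiable, every $X_i$ must be $0$ or $M$. Then $X_1=M$, and by induction $X_L=M$, which violates its bound. Hence the system is feasible exactly when $\psi$ is satisfiable.

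*Size.* The system has $m_0\le 2^{\gamma N/(1+\gamma)+o(N)}$ constraints, and $M=2^{N/(1+\gamma)+o(N)}$. Raise the upper bound of one $Y$ variable to $U=\max\{M,\lceil m_0^{1/\gamma}\rceil\}$, and repeat a constraint until $m=\lceil U^\gamma\rceil$. Feasibility is unaffected, and $mU=2^{N+o(N)}$. The construction takes $2^{\gamma N/(1+\gamma)+o(N)}$ time.

An $O((mU)^{1-\varepsilon})$ time algorithm would thus solve $k$-SAT in $2^{(1-\delta)N+o(N)}$ time, where $\delta=\min\{\varepsilon,1/(1+\gamma)\}$. Since $\delta$ does not depend on $k$, this contradicts SETH. □

**Corollary 10:** Assuming SETH, 2VIP feasibility cannot be decided in $O(m^cU^{1-\varepsilon})$ time for any constants $c>0$ and $0<\varepsilon<1$.

**Proof:** Take a rational $0<\gamma\le\varepsilon/(2c)$. For $m=\lceil U^\gamma\rceil$ this running time is $O(U^{1-\varepsilon/2})$, contrary to Theorem 9. □

For axis-convex constraints no hypothesis is needed.

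**Theorem 11:** For $m\geq2$, every deterministic algorithm that decides the feasibility of axis-convex systems given by oracles makes at least $(m-1)(U+1)$ oracle calls in the worst case.

**Proof:** Take two variables with range $[0,U]$. Let $A$ be a 0/1 matrix with rows $1,\dots,m-1$ and columns $0,\dots,U$. Constraint $m$ is $x_1\ge x_2$. For $k<m$, constraint $k$ is

$$R_k=\{(\alpha,\beta)\in[0,U]^2:\alpha<\beta\}\cup\{(\alpha,\alpha):A_{k\alpha}=1\}.$$

Two points $(\alpha,\beta),(\alpha',\beta')\in R_k$ are joined by a shortest grid path through the corner $(\min\{\alpha,\alpha'\},\max\{\beta,\beta'\})$. Each step from an endpoint toward this corner increases $x_2-x_1$, so the path lies in $R_k$. Thus $R_k$ is axis-convex, and by symmetry so is constraint $m$. The system is feasible exactly when some column of $A$ consists of ones.

An oracle call for $R_k$ with the range $[\alpha,\beta]\subseteq[0,U]$ depends on at most one entry of $A$. This entry is $A_{k\alpha}$ if the range is for $x_1$, and $A_{k\beta}$ if it is for $x_2$.

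An adversary sets each newly requested entry to $1$, unless it is the last unset entry of its column, in which case it is set to $0$. While some entry is unset, filling all unset entries with ones gives a feasible system, and filling them with zeros gives an infeasible one. So the algorithm must request all $(m-1)(U+1)$ entries. □
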